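\documentclass[12pt]{amsart}

\usepackage{amsmath, amsthm, amsfonts}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ze}{\mathbb{Z}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}


\title[The two tails of the free energy]{A scaling relation between the two tails of the free energy for Directed Polymers in bounded Random Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Directed Polymers on $\ze^d$, $d\geq 1$, in a bounded i.i.d. environment at any positive temperature. We prove that the cost of a downward deviation of $\log Z_N$ is the $(d+1)$-th power of the cost of an upward deviation of the same size, up to subpolynomial corrections in the size and in the cost. We also prove that, up to factors $N^{o(1)}$, the running maximum of the standard deviation is a scale of exponential concentration. Neither result assumes curvature of the limit shape or the existence of an exponent.

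If the variance exponent $\chi$ exists, the two tail exponents are therefore $1/(1-\chi)$ and $(d+1)/(1-\chi)$. If moreover $\chi>0$ and the limit shape has a curvature exponent, the KPZ relation follows. The main step turns an upper tail bound into a lower tail bound, by an argument from critical percolation.
\end{abstract}

\maketitle

\section{Introduction}

Fix $d\geq 1$. The environment is a family $\{\eta(t,x):\, t\in\ze,\, x\in\ze^d\}$ of i.i.d. non-constant variables with values in $[-1,1]$. We write $Q$ for its law and $Q[\,\cdot\,]$ for the expectation. Let $P$ be the law of the simple random walk $\omega$ on $\ze^d$ started at the origin. At inverse temperature $\beta>0$, the polymer measure $\mu_N$ has density proportional to $\exp\{\beta\sum_{t=1}^N\eta(t,\omega_t)\}$ with respect to $P$, and $Z_N$ is the normalizing constant. We set
\[
p=\lim_{N\to\infty}\frac{Q[\log Z_N]}{\beta N},\qquad F_N=\frac1\beta\log Z_N-Np .
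\]
The point-to-point version of $F_N$ is
\[
G(N,x)=\frac1\beta\log P\Big[e^{\beta\sum_{t=1}^N\eta(t,\omega_t)};\ \omega_N=x\Big]-Np .
\]
We call $(N,x)$ reachable if $P(\omega_N=x)>0$.

We also allow $\beta=\infty$. Sums over paths are then replaced by maxima, and $\mu_N$ is uniform on the maximizing paths. In that case we assume that $\eps_*:=\operatorname{ess\,sup}\eta(0,0)-p$ is positive, which is automatic for $\beta<\infty$. These are the standing assumptions of the paper.

The two tails of $F_N$ are of different natures. One good corridor is enough to make $F_N$ large, whereas to make it small one has to spoil all of them. Accordingly, the limit
\begin{equation}\label{rate}
I(\eps)=\lim_{N\to\infty}-\frac1N\log Q(F_N\geq\eps N)
\end{equation}
is positive and finite for $0<\eps<\eps_*$, while $-\log Q(F_N\leq-\eps N)$ is of order $N^{d+1}$ for small fixed $\eps$ (see Ben-Ari \cite{BA}).

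Smaller deviations are well controlled at high temperature for $d\geq3$. In the $L^2$ region, a Gaussian lower tail bound, uniform in $N$, was proved by Carmona and Hu \cite{CH} for Gaussian environments and by Moreno \cite{M} for bounded ones. Moreno uses it to prove the convergence of the environment seen by the particle, and asks for an extension to larger $\beta$. For later results in weak disorder, see Junk and Nakajima \cite{JN}.

At a general temperature even the size of the fluctuations is unknown. If it is $N^\chi$, the physics literature predicts tail exponents $1/(1-\chi)$ and $(d+1)/(1-\chi)$; see Monthus and Garel \cite{MG}. For $d=1$ and $\chi=1/3$ these are the Tracy--Widom exponents $3/2$ and $3$. Ganguly and Hegde \cite{GH} derive them for general planar last passage percolation from assumptions on curvature and on the tails at scale $N^{1/3}$. Lam and Nakajima \cite{LN} treat first passage percolation with bounded weights in all dimensions. Some of their bounds are unconditional, but the matching asymptotics rest on unproved hypotheses.

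Eliminating $\chi$ from the prediction leaves a relation between the two tails alone. Our first result proves this relation. We emphasize that it covers strong disorder in every dimension.

\begin{theorem}\label{tails}
For every $\delta\in(0,1)$ there is $\eps_0>0$ such that, if $0<\eps<\eps_0$ and $k:=NI(\eps)\geq1$, then
\begin{align}
Q\big(F_N\leq-\eps^{1-\delta}N\big)&\leq\exp\{-k^{d+1}\},\label{up}\\
Q\big(F_N\leq-\eps^{1+\delta}N\big)&\geq\exp\{-\eps^{-\delta}k^{d+1}\}.\label{low}
\end{align}
\end{theorem}

Since $\eps$ may depend on $N$, this includes moderate deviations. For fixed $\eps$, let $J(\eps)$ be either the upper or the lower limit of $-N^{-(d+1)}\log Q(F_N\leq-\eps N)$. Theorem \ref{tails} gives
\[
\limsup_{\eps\downarrow0}\frac{\log J(\eps)}{\log\eps}=(d+1)\limsup_{\eps\downarrow0}\frac{\log I(\eps)}{\log\eps},
\]
and the same identity for the lower limits.

The function $I$ also determines the typical fluctuations. For large real $L$, define $R_L$ by
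\[
L\,I(R_L/L)=1 .
\]
We compare it with the standard deviation and with the finite size correction of the point-to-point mean:
\[
\sigma_N=1+\max_{n\leq N}\sqrt{\operatorname{Var}F_n},\qquad
\Delta_N=1+\max_{n\leq N,\ n\text{ even}}\big|Q[G(n,0)]\big| .
\]

\begin{theorem}\label{scales}
For every $\delta>0$ and all large $N$, the ratio of any two of $R_N$, $\sigma_N$ and $\Delta_N$ is at most $N^\delta$. Moreover,
\[
Q\Big[\exp\Big\{\frac{|F_N|}{N^\delta\sigma_N}\Big\}\Big]\leq2 .
\]
\end{theorem}

Thus a bound on the variance always implies exponential concentration around $Np$, at almost the same scale. Exponential concentration is an input in Alexander's method for bounding the mean \cite{A,AZ}. Lower bounds on the mean in terms of a fluctuation exponent were obtained by Auffinger, Damron and Hanson \cite{ADH}. For rotationally invariant first passage percolation, where the limit shape is a ball, comparisons between these scales are due to Basu, Sidoravicius and Sly \cite{BSS}; see also Armstrong and Bou-Rabee \cite{AB}. We use no information on the limit shape.

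We can now say what follows if $\chi$ exists. Write $|\cdot|$ for the supremum norm, and measure the wandering of the polymer by
\[
\Xi_N=\max_{n\leq N}Q\Big[\mu_n\big[\max_{t\leq n}|\omega_t|\big]\Big].
\]
Let $p(h)$ be defined like $p$, with $h\,\omega_N\cdot e_1$ added to $\sum_t\eta(t,\omega_t)$.

\begin{theorem}\label{exponents}
Assume that $\sigma_N=N^{\chi+o(1)}$ for some $\chi$, necessarily in $[0,1/2]$.

\noindent{\rm(i)} Let $\chi<\alpha<1$ and $\nu=(\alpha-\chi)/(1-\chi)$. Then
\[
Q(F_N\geq N^\alpha)=e^{-N^{\nu+o(1)}},\qquad Q(F_N\leq-N^\alpha)=e^{-N^{(d+1)\nu+o(1)}} .
\]
{\rm(ii)} Assume also that $\chi>0$, and that $p(h)-p=h^{\kappa+o(1)}$ as $h\downarrow0$ for some $\kappa\in[1,\infty)$. Then $\Xi_N=N^{\xi+o(1)}$ with $\xi=\chi+(1-\chi)/\kappa$. In particular, $\chi=2\xi-1$ if $\kappa=2$.
\end{theorem}

The relation in (ii) was proved by Chatterjee \cite{C} for first passage percolation and by Auffinger and Damron \cite{AD} for polymers. They assume that the exponent given by the variance equals the one given by exponential concentration, and make a similar assumption on $\xi$. In our setting these two hypotheses are not needed.

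All three theorems rest on the following estimate. It provides a width $W$ such that lateral moves a little shorter than $W$ cost at most about $R_L$, while longer ones cost at least $R_L$ per width.

\begin{proposition}\label{main}
For each large $L$ there is a nondecreasing function $W=W_L$ on the integers of $[1,L]$, with $W(t)/t$ nonincreasing and $1\leq W(t)\leq2t$, that has the following property. For every $\delta>0$ there is $c>0$ such that, for $L$ large, each inequality below holds with probability at least $1-e^{-c\log^2L}$.

\noindent{\rm(a)} If $(t,x)$ is reachable, $1\leq t\leq L$ and $|x|\leq1+L^{-\delta}W(t)$, then
\[
G(t,x)\geq-L^\delta R_L .
\]
{\rm(b)} If $1\leq t\leq L$, $n\leq L^2$ and $|x|\geq3(1+n/t)W(t)$, then
\[
G(n,x)\leq-R_L\,|x|/W(t).
\]
\end{proposition}

The point of (a) is that $R_L$ is defined by the upper tail alone. Up to time $L$, no piece of path gains much more than $R_L$. Hence $-G$ resembles a nonnegative passage time with vanishing time constant, as in critical first passage percolation. Our proof is in the spirit of Chayes' subpolynomial bound for that model \cite{Ch}, and it uses exits through the top or the sides of a box as in Bezuidenhout and Grimmett \cite{BG}. The use of disjoint channels for (\ref{up}), and of Harris' inequality for (\ref{low}), follows \cite{GH}.

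\vspace{2ex}

We need some notation. A \emph{site} is a point $(t,x)\in\ze\times\ze^d$ with $t+x_1+\dots+x_d$ even. For $\zeta\in\re^{1+d}$, we fix a site $[\zeta]$ whose time is within $1$, and whose position is within $1/2$, of those of $\zeta$. We take $[\zeta]=\zeta$ if $\zeta$ is a site.

A \emph{path} $\gamma$ is a finite sequence of sites with increments $(1,\pm e_i)$. Its energy $H(\gamma)$ is the sum of $\eta-p-\beta^{-1}\log(2d)$ over all its sites but the first. The \emph{value} of a finite set of paths is $\beta^{-1}\log\sum_\gamma e^{\beta H(\gamma)}$, and its \emph{cost} is the negative part of the value. Values add under concatenation. The value of a union of $m$ sets exceeds the largest of their values by at most $\beta^{-1}\log m$. We write $G(z\to z')$ for the value of all the paths from $z$ to $z'$, so that $G(z)=G(0\to z)$. A nonempty set of paths of duration $t$ with a common starting point has a value in $[-Ct,Ct]$.

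The constants $C,c$ may depend on $d$, $\beta$, $Q$ and $\delta$, and $L$ is always large. We put
\[
\ell=\log L,\qquad r=\ell^2R_L .
\]
An event holds \emph{w.h.p.} if it fails with probability at most $e^{-c\ell^2}$. This is preserved by intersections of $L^C$ events, and the exceptional event is negligible in the expectation of a variable bounded by $L^C$. We use these two facts without mention.

Section 2 derives the theorems from Proposition \ref{main}, which is proved in Section 3.

\section{Proof of Theorems 1, 2 and 3}

We begin with some elementary facts, up to (\ref{succ}), which do not use Proposition \ref{main}.

By superadditivity, $Q[G(t,x)]\leq Q[F_t]\leq0$. Changing the environment at one time changes $G(t,x)$ by at most $2$. Azuma's inequality then gives, for reachable $(t,x)$ and $\theta\in\re$,
\begin{equation}\label{azuma}
Q[e^{\theta G(t,x)}]\leq\exp\{\theta Q[G(t,x)]+\theta^2t/2\}.
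\end{equation}
Going to $x$ and back, we get
\begin{equation}\label{reflect}
G(2t,0)\geq G(t,x)+G',\quad\text{with $G'$ an independent copy of $G(t,x)$.}
\end{equation}
Since $F_t\leq\max_xG(t,x)+C\log(t+1)$, these two inequalities imply that $G(n,0)/n\to0$ in probability along even $n$.

For $\eps<\eps_*$, superadditivity shows that $-n^{-1}\log Q(G(n,0)\geq\eps n)$ converges along even $n$ to its infimum $I(\eps)$, which is finite. We define $I$ by this infimum for all $\eps$. It is convex, vanishes for $\eps\leq0$, and is at least $\eps^2/2$ for $\eps>0$. By (\ref{reflect}),
\begin{equation}\label{cramer}
Q(G(t,x)\geq u)\leq e^{-tI(u/t)},
\end{equation}
and (\ref{rate}) follows. By convexity, $R_L$ is nondecreasing, $R_L/L$ is nonincreasing, $c\leq R_L\leq\sqrt{2L}$, and
\begin{equation}\label{gain}
Q(G(t,x)\geq sR_L)\leq e^{-s}\qquad\text{for all }s\geq t/L .
\end{equation}
In particular, $G(t,x)\leq r$ w.h.p. when $t\leq\ell^2L$.

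For finite $\theta\in(0,\beta]$, the sum $\sum_xQ[e^{\theta G(t,x)}]$ is submultiplicative in $t$. Chebyshev's inequality therefore gives, for $u<\eps_*t$,
\begin{equation}\label{submult}
tI(u/t)\geq\theta u-\log\sum_xQ[e^{\theta G(t,x)}].
\end{equation}

Next, we need a substitute for geodesics. Suppose that $z'-z$ is reachable and has duration at most $L^2$. Then there is a path $\gamma$ from $z$ to $z'$ such that, for all $s\leq t$,
\begin{equation}\label{geo}
G(z\to z')\leq G(z\to\gamma_s)+G(\gamma_s\to\gamma_t)+G(\gamma_t\to z')+C\ell .
\end{equation}
For $\beta=\infty$, take a maximizer. For $\beta<\infty$, a pair of sites violating (\ref{geo}) is visited by the polymer from $z$ to $z'$ with probability at most $L^{-\beta C}$. There are polynomially many pairs, so for $C$ large some path visits none. We call such a path a \emph{geodesic}. By superadditivity, the function $f(t)=G(z\to\gamma_t)$ satisfies
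\begin{equation}\label{geo2}
0\leq f(t)-f(s)-G(\gamma_s\to\gamma_t)\leq C\ell .
\end{equation}

Finally, let $E_1,\dots,E_m$ be events. Suppose that each $E_i$ is a finite union of events $E_i(s,t)$ which depend only on the environment at times in $(s,t]$. Then
\begin{equation}\label{succ}
Q\big(\exists\, s_0\leq\dots\leq s_m:\ E_i(s_{i-1},s_i)\text{ holds for all }i\big)\leq\prod_iQ(E_i).
\end{equation}
To see this, let $\tau_0=-\infty$, and let $\tau_i$ be the first $t$ such that $E_i(s,t)$ holds for some $s\geq\tau_{i-1}$. These are stopping times. Given $\tau_{i-1}<\infty$, the event $\{\tau_i<\infty\}$ has probability at most $Q(E_i)$.

\vspace{2ex}

In the rest of this section, $\delta\in(0,1/10)$ and $K=L^\delta$. Since $\delta$ is arbitrary, we can afford to lose any power of $K$ that depends only on $d$. We first add confinement and an exponential tail to Proposition \ref{main}(a).

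\begin{lemma}\label{tube}
Let $z=(t,x)$ be reachable, with $1\leq t\leq L$ and $|x|\leq1+W(t)/K$. Let $Y(z)$ be the value of the paths from $0$ to $z$ that stay in the tube $\{|y|\leq K^2W(t)\}$. Then $Y(z)\geq G(z)-C$ w.h.p., and
\[
Q\big[\exp\{Y(z)^-/(K^4R_L)\}\big]\leq2 .
\]
\end{lemma}

\noindent\textsc{Proof:} Consider the paths of a given duration $t'\leq t$ that move farther than $K^2W(t)/2$ from a given starting point. Cut them at the first such time. By (b) and (\ref{gain}), w.h.p.
\begin{equation}\label{far}
\text{these paths have value at most }-K^2R_L/3 .
\end{equation}
Together with (a), this proves the first claim.

Let $m=\lceil K\rceil$. Let $j_*$ be the first $j\geq0$ with $t/m^j<m^2$, so that $j_*\leq1/\delta$. For $j\leq j_*$, the sites $[iz/m^j]$, $0\leq i\leq m^j$, cut the move into pieces of level $j$. Each piece $(t',x')$ is reachable. It satisfies $|x'|\leq1+3W(t')/K$, because $W(t)/t$ is nonincreasing.

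Let $X_j$ be the cost of a piece of level $j$, using only paths in the tube. By (\ref{far}), and by (a) with exponent $\delta/2$, we have $X_j\leq KR_L$ w.h.p. Also, $X_{j_*}\leq Cm^2$ surely. For $j<j_*$, $X_j$ is at most the sum of the $m$ independent costs of its pieces of level $j+1$.

Put $\lambda_j=2^j/(K^4R_L)$. We claim that $Q[e^{\lambda_jX_j}]\leq1+1/m$ for every piece. This is clear for $j=j_*$. If it holds at level $j+1$, the Cauchy--Schwarz inequality gives
\[
Q[e^{\lambda_jX_j}]\leq e^{\lambda_jKR_L}+Q(X_j>KR_L)^{1/2}(1+1/m)^{m/2}\leq1+1/m .
\]
The case $j=0$ is the second claim. $\square$

\vspace{2ex}

In Theorem \ref{tails} we put $L=1/I(\eps)$. Then $k=N/L$ and $\eps N=kR_L$. As $c/\eps\leq L\leq2/\eps^2$, small powers of $L$ and of $1/\eps$ are interchangeable.

\vspace{2ex}

\noindent\textsc{Proof of (\ref{up}):} We build disjoint channels, indexed by $i\in\{1,\dots,\lceil k\rceil\}^d$. After $j$ steps the channels have a spacing $V_j$. Channel $i$ is then at a point with even coordinate sum, within distance $1$ of $V_ji$.

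We start with $V_0=K^4$. These initial positions can be reached at a common even time of order $kK^4$, at a cost that is surely at most $CkK^4$. If that time exceeds $N$, then $F_N\geq-CkK^4$ and there is nothing to prove.

Given $V_j$, the duration $t_j$ of the next step is the largest even $t\leq L$ with $4K^2W(t)\leq V_j$. If $t_j+2>L$, the spacing and the positions stay the same. Otherwise $W(t_j)\geq V_j/(8K^2)$, and we set
\[
V_{j+1}=V_j\Big(1+\frac1{16\lceil k\rceil K^3}\Big).
\]
Each channel then moves by at most $V_j/(16K^3)+2\leq W(t_j)/K$. The step that would pass time $N$ is replaced by a step without displacement, ending at time $N$ or $N-1$.

There are at most $CkK^3\ell$ steps that increase the spacing, and at most $2k+1$ others. So there are at most $n=\lceil kK^4\rceil$ steps. Lemma \ref{tube} applies to each of them, and the tubes of different channels are disjoint. The total costs of the channels over these steps are therefore independent. Each exceeds $2nK^4R_L$ with probability at most $2^ne^{-2n}\leq e^{-k}$. One good channel is enough, so
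\[
Q(F_N\leq-CK^8kR_L)\leq e^{-k^{d+1}}.\qquad\square
\]

\vspace{1ex}

For the lower bounds, we look for a scale at which $R$ grows. Suppose that $R_L\geq K^3$, and put $M=L^{\delta^2}$. Let $L_1$ be the first term of the sequence $L,L/K,L/K^2,\dots$ such that $R_{L_1/K}\leq R_{L_1}/M$. Every term $L'$ up to $L_1$ satisfies $R_{L'}\geq R_LM^{-1/\delta}=R_L/K\geq K^2$, and hence $L'\geq K^4/2$. This shows that $L_1$ exists. Let $L_0$ be the largest even integer not exceeding $L_1/K$. Then
\[
R_{L_1}\geq R_L/K,\qquad MR_{L_0}\leq R_{L_1}\leq2KR_{L_0},\qquad L_1\leq2KL_0\leq L_0^2 .
\]
We apply Proposition \ref{main} at scale $L_0$, with exponent $\delta^2/4$. Put
\[
W_0=W_{L_0}(L_0),\quad V=\lceil W_0/K\rceil,\quad U=9KW_0,\quad a=M^{-3/4}R_{L_1}.
\]
Note that $U\leq9K^2V$. For sites $(t,x)$, we obtain w.h.p.
\begin{align}
G(t,x)&\geq-a&&\text{if }L_0/2\leq t\leq L_0\text{ and }|x|\leq V,\label{link}\\
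G(t,x)&\leq-R_{L_1}|x|/U&&\text{if }t\leq L_1\text{ and }|x|\geq U.\label{pen}
\end{align}
The bound in (\ref{link}) also holds for $x=0$ and all even $t\leq L_0$. The next lemma says that fluctuations of size $R_L$ do occur.

\begin{lemma}\label{real}
For every $\delta>0$ and $L$ large, there is an even $n\leq L$ such that
\[
Q\big(G(n,0)\geq L^{-\delta}R_L\big)\geq L^{-\delta}.
\]
\end{lemma}

\noindent\textsc{Proof:} It is enough to find $n\leq3L$, with fixed powers of $K$ in place of $L^\delta$. If $R_L<K^3$, take a fixed even $n$ with $Q(G(n,0)\geq1)>0$. It exists because $\eps_*>0$.

Otherwise we use the scales above, and put $g=R_{L_1}/\ell^2$. Tile space-time by cells of duration $\lfloor L_0/8\rfloor$ and side $V$. For cells $B,B'$, let $\pi(B,B')$ be the probability that $G(z\to z')\geq g$ for some sites $z\in B$ and $z'\in B'$ at most $L_1$ apart in time. We claim that
\begin{equation}\label{pair}
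\pi(B,B')\geq K^{-2d-2}\quad\text{for some }B,B' .
\end{equation}

Suppose not. By (\ref{pen}), only $CK^{2d+1}$ cells $B'$ contribute more than a negligible amount for a given $B$. Hence $\sum_{B'}\pi(B,B')\leq1/e$ for every $B$. Let $t=\lfloor L_1\rfloor$. If $G(t,x)\geq2mg$, cut a geodesic at the first times when $f$ reaches $2g,4g,\dots,2mg$. The increments of $f$ are at most $C\ell$, which is much smaller than $g$. By (\ref{geo2}) we get $m$ successive pieces with $G\geq g$. Summing (\ref{succ}) over the cells of their endpoints,
\[
Q(G(t,x)\geq2mg)\leq e^{-m}\qquad\text{for all }m\geq1 .
\]
Now (\ref{submult}), with $\theta=1/(4g)$ and $u=R_t$, gives $1\geq R_t/(4g)-C\ell$. This contradicts the choice of $g$, and proves (\ref{pair}).

Fix sites $\zeta\in B$ and $\zeta'\in B'$, and an even $\tau$ within $1$ of $3L_0/4$. By (\ref{link}), w.h.p. $\zeta-(\tau,0)$ is joined at cost at most $a$ to every site of $B$. The same holds from every site of $B'$ to $\zeta'+(\tau,0)$. So $G(\zeta'-\zeta+(2\tau,0))\geq g-2a\geq g/2$ with probability at least $\frac12K^{-2d-2}$. By (\ref{reflect}), there is an even $n\leq3L_1$ with $Q(G(n,0)\geq g)\geq\frac14K^{-4d-4}$. $\square$

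\vspace{2ex}

\noindent\textsc{Proof of (\ref{low}):} Replacing $L$ by $L/K^3$ multiplies $k$ by $K^3$ and does not decrease $kR_L$. We may therefore assume that $k\geq K^3$.

Let $\mathcal R$ be the event that $G(z\to z')\leq(t/L+C\log N)R_L$ for all reachable $z,z'$ up to time $N$, where $t$ is the time between them. By (\ref{gain}), $Q(\mathcal R)\geq1/2$ if $C$ is large. This event is decreasing in $\eta$, as are those below, so they are all positively correlated by Harris' inequality. Note also that $\log N\leq2k\ell$.

Suppose first that $R_L<K^3$. Since $p\geq Q[\eta(0,0)]$, there is $c>0$ with $Q(\eta(0,0)\leq p-c)>0$. We ask that $\eta\leq p-c$ at all reachable sites up to time $m=\lceil kK^4\rceil\leq N$. This has probability at least $e^{-Cm^{d+1}}$. On $\mathcal R$ it gives $F_N\leq-cm+Ck\ell R_L\leq-kR_L$, as required.

Suppose now that $R_L\geq K^3$, and use the scales above. Put $b=M^{-1/4}R_{L_1}$, so that $b=M^{1/2}a$ and $b\geq R_L/K^2\geq K$. Apply Lemma \ref{real} at scale $L_1$, with exponent $\delta^2/10$. Since $Q[G(n,0)]\leq0$, we find an even $n\leq L_1$ with
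\[
Q[G(n,0)^-]\geq Q[G(n,0)^+]\geq2b .
\]
As $G(n,0)\geq-CL$, this gives $Q(G(n,0)\leq-b)\geq1/L$. By (\ref{reflect}),
\begin{equation}\label{half}
Q(G(n/2,x)\leq-b/2)\geq1/(2L)\qquad\text{for every }x .
\end{equation}
Moreover $n>4L_0$, since otherwise $G(n,0)\geq-4a$ w.h.p. Put $T=n/2-2L_0$.

Tile $\ze^d$ by cubes of side $V$. Given a cube $B$ at time $jT$ and a cube $B'$ at time $(j+1)T$, let $X$ be the maximum of $G(z\to z')$ over their sites. Add a time $L_0$ at both ends, as in the previous proof. By (\ref{link}), $X-2a$ is w.h.p. at most a variable distributed as some $G(n/2,x)$. So (\ref{half}) gives $Q(X\leq-b/4)\geq1/(3L)$.

Call $B$ \emph{blocked} if
\[
G(z\to z')\leq-\frac b4\max\Big\{1,\frac{|y'-y|}U\Big\}
\]
for all sites $z=(jT,y)$ with $y\in B$, and all $z'=((j+1)T,y')$. There are at most $CK^{2d}$ cubes $B'$ within distance $U$ of $B$, and (\ref{pen}) handles the others. By Harris' inequality, $B$ is blocked with probability at least $\exp\{-K^{2d+1}\}$.

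Let $m=\lceil kK^3\rceil$. Let $\mathcal B$ be the event that, for $0\leq j<m$, all cubes at time $jT$ that meet $\{|y|\leq mU\}$ are blocked. Then
\[
Q(\mathcal B\cap\mathcal R)\geq\exp\{-K^{7d+5}k^{d+1}\}.
\]
On this event, let $j_*$ be, for each path, the first $j$ such that
\[
j=m,\qquad\text{or}\qquad|\omega_{jT}|>mU,\qquad\text{or}\qquad(j+1)T>N .
\]
Group the paths according to $j_*$, to $(\omega_{jT})_{j\leq j_*}$ and to $\omega_N$. The number of groups adds at most $Cj_*\ell+C\log N$ to the value. Including the term $Cj_*\ell$, the first $j_*$ blocks contribute at most $-\frac b8\max\{j_*,|\omega_{j_*T}|/U\}$.

In the first two cases this is at most $-kKR_L/8$, and the rest of the path gains at most $Ck\ell R_L$. In the third case it is at most $-(k-1)R_L/(8K^2)$. The rest of the path is then shorter than $L$, and gains at most $CR_L\log N$. Since $k\geq K^3$, we get $F_N\leq-kR_L/K^3$ in all cases. This completes the proof of Theorem \ref{tails}. $\square$

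\vspace{2ex}

\noindent\textsc{Proof of Theorem \ref{scales}:} Take $L=N$. By (\ref{gain}) and Lemma \ref{tube}, the variables $|F_n|/(K^5R_L)$, $n\leq L$, have exponential moment at most $2$. The same holds with $G(n,0)$ in place of $F_n$, for even $n$. Hence $\sigma_L,\Delta_L\leq CK^5R_L$.

Now let $n$ be given by Lemma \ref{real}. Since $F_n\geq G(n,0)$ and $Q[F_n]\leq0$,
\begin{equation}\label{sd}
\sigma_L\geq Q\big[\,|F_n-Q[F_n]|\,\big]\geq R_L/K^2 .
\end{equation}
It remains to bound $\Delta_L$ from below. We may assume that $R_L\geq K^2$.

Let $Y=Y(n,0)$ be as in Lemma \ref{tube}. By Lemmas \ref{tube} and \ref{real},
\[
-C\Delta_L\leq Q[Y]\leq0,\qquad Q\big[\,|Y-Q[Y]|\,\big]\geq R_L/(2K^2).
\]
Let $y=2\lceil2K^2W(L)\rceil e_1$ and $m=\lceil K^4\rceil$, and let $s$ be an even integer within $1$ of $mL/2$. Cut the moves $(s,0)$ and $(s,y)$ into $m$ pieces by rounding. By (a), their expected costs are at most $CK^5R_L$.

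From each of the sites $(s,0)$ and $(s,y)$, concatenate $j$ translates of the tube that defines $Y$. This gives two independent sums $S,S'$ of $j$ independent copies of $Y$. We take the better one and return to the axis. By Khintchine's inequality applied to $S-S'$,
\begin{align*}
0\geq Q[G(2s+jn,0)]&\geq jQ[Y]+\tfrac12Q\big[|S-S'|\big]-CK^5R_L\\
&\geq-Cj\Delta_L+c\sqrt j\,K^{-2}R_L-CK^5R_L .
\end{align*}
With $j=\lceil K^{15}\rceil$ we get $\Delta_L\geq K^{-10}R_L$. $\square$

\vspace{2ex}

\noindent\textsc{Proof of Theorem \ref{exponents}:} By Theorem \ref{scales}, $R_L=L^{\chi+o(1)}$. Hence $I(\eps)=\eps^{1/(1-\chi)+o(1)}$. The lower tail in (i) follows from Theorem \ref{tails}, and the upper bound on $Q(F_N\geq N^\alpha)$ from (\ref{cramer}).

For the converse, take $\nu<\nu'<1$ and $L=N^{1-\nu'}$. Concatenate $\lfloor N/L\rfloor$ copies of the event of Lemma \ref{real}. This has probability at least $\exp\{-N^{\nu'}\log N\}$, and for small $\delta$ it gains more than $2N^\alpha$. By Theorem \ref{scales}, with probability tending to one the remaining time costs less than $N^\alpha$. This proves (i).

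For (ii), let $L$ be an integer. We first identify $W=W_L(L)$. The function $\phi(h)=p(h)-p$ is convex and even, hence nondecreasing for $h\geq0$. By concatenation, $t\phi(h)\geq Q[G(t,x)]+hx_1$ for reachable $(t,x)$. Take $x=\lceil W/K\rceil e_1$ and $t\in\{L-1,L\}$. Then (a), with exponent $\delta/2$, gives
\[
\phi(2K^2R_L/W)\geq R_L/L .
\]
In the other direction, $\sum_xQ[e^{\theta(G(t,x)+hx_1)}]$ is submultiplicative in $t$. Using (\ref{azuma}) with $t=L^2$ and $\theta=1/L$, we get
\[
\phi(h)\leq L^{-2}\max_x\big(Q[G(L^2,x)]+hx_1\big)+C\ell/L .
\]
For $h=R_L/W$, the maximum is at most $CLR_L$, by (b) and $Q[G]\leq0$. So $\phi(R_L/W)\leq C\ell R_L/L$. The two bounds give $R_L/W=L^{(\chi-1)/\kappa+o(1)}$, that is, $W=L^{\xi+o(1)}$.

By (\ref{far}) and (a), $\Xi_L\leq K^2W$. For the lower bound we argue as in \cite{C,AD}. Suppose that $\Xi_L\leq L^{\xi-3\rho}$ for some small $\rho>0$ and arbitrarily large $L$. Take $\delta<\rho\chi/4$, and $n$ as in (\ref{sd}).

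Let $Y$ be the value of the paths of duration $n$ that stay within distance $L^{\xi-2\rho}$ of their starting point, truncated to $[-KR_L,KR_L]$. By Markov's inequality, these paths carry half of $\mu_n$ except with probability $2L^{-\rho}$. Hence
\[
Q\big[|Y-F_n|\big]\leq C+CKL^{-\rho}R_L=o(R_L/K^2).
\]
Let $t=2\lceil L^{1-\rho}\rceil$ and $y=4\lceil L^{\xi-2\rho}\rceil e_1$. Let $F',F''$ be the copies of $F_n$ started from $(t,0)$ and $(t,y)$. The corresponding copies of $Y$ are independent, so (\ref{sd}) gives $Q[|F'-F''|]\geq R_L/(2K^2)$.

Since $\xi\leq1$, we have $W_t(t)\geq L^{\xi-\rho+o(1)}$. So (a), at scale $t$, applies to $(t,0)$ and $(t,y)$, and
\[
Q[F_{t+n}]\geq Q[F_n]+R_L/(4K^2)-CKR_t .
\]
But (\ref{gain}), applied to the last $t$ steps, gives $Q[F_{t+n}]\leq Q[F_n]+C\ell^2R_t$. Thus $R_L\leq CK^3R_t$, which is false because $3\delta<\rho\chi$. $\square$

\section{Lower tail inequalities}

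We now prove Proposition \ref{main}. For an integer $s\in[1,L]$, let $w(s)$ be the smallest integer $w\geq1$ such that
\[
Q(G(t,x)\geq-4r)\leq e^{-\ell^2}\qquad\text{for all }t\leq s\text{ and }|x|\geq w .
\]
It is nondecreasing, and $w(s)\leq s+1$. We define
\[
W(t)=\min_{1\leq s\leq t}\frac ts\,w(s).
\]
This function has the required monotonicity and bounds, and $W\leq w$.

\vspace{2ex}

\noindent\textsc{Proof of (b):} Let $s$ attain the minimum in $W(t)$. Cut a geodesic from $0$ to $(n,x)$ each time the current piece reaches duration $s$ or displacement $w(s)$. Say that $i$ pieces have displacement $w(s)$, and that $j$ pieces do not. Then $j\leq n/s+1$ and $|x|\leq(i+j)w(s)$.

W.h.p. the former pieces have $G<-4r$ and the latter have $G\leq r$. By (\ref{geo2}),
\[
G(n,x)\leq-3ri+2rj\leq r\,\frac ts\Big(5\Big(\frac nt+1\Big)-\frac{3|x|}{W(t)}\Big).
\]
Under the assumption on $x$, this is at most $-r|x|/W(t)$. $\square$

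\vspace{2ex}

The next lemma turns a crossing of small probability into one that holds w.h.p. The price is paid in units of $r$, whatever the size of the sets.

\begin{lemma}\label{boost}
Let $A,B$ be nonempty sets of sites in $[0,4L]\times[-L^2,L^2]^d$. Let $X$ be the maximum of $G(z\to z')$ over $z\in A$ and $z'\in B$. If $Q(X\geq-9r)\geq\pi\geq1/L$, then $X\geq-C\ell^2r/\pi$ w.h.p.
\end{lemma}

\noindent\textsc{Proof:} Fix $a\geq0$. We explore the sites in order of time, up to time $4L$. For a site $y$, let $v(y)$ be the value of the paths from $A$ to $y$ whose sites, other than $y$, are all alive. We declare $y$ \emph{alive} if $v(y)\geq-a$. Paths of duration zero are allowed, so the sites of $A$ are alive.

Let $S_a=\{v>-\infty\}$. It consists of $A$ and of the successors of the alive sites, and it increases with $a$. We have $v\geq-a-C$ on $S_a$. The event $\{S_a=S\}$ depends only on the environment in $S$.

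Let $\Omega$ be the event that $G\leq r$ between any two sites that can be reached from $A$ by time $4L$. It holds w.h.p. If $S_a$ meets $B$, then $X\geq-a-r$. If it does not, we cut each path from $A$ to $B$ at its first site that is not alive. This gives
\begin{equation}\label{dead}
X<-a+2r\qquad\text{on }\Omega\cap\{S_a\cap B=\emptyset\}.
\end{equation}

Let $\eta'$ be obtained from $\eta$ by resampling the environment in $S_a$. It has law $Q$ and is independent of $S_a$. Suppose that $\eta'\in\Omega$ and $X(\eta')\geq-9r$. Cut the paths at their last visit to $S_a$. We find $y\in S_a$ and $z'\in B$ such that the paths from $y$ to $z'$ that do not return to $S_a$ have value at least $-10r-C\ell$ in $\eta'$. They have the same value in $\eta$. Since $v(y)\geq-a-C$, we get $X(\eta)\geq-a-11r$.

If also $\eta\in\Omega$, then (\ref{dead}) shows that $S_{a+13r}$ meets $B$. The function $q(a)=Q(S_a\cap B=\emptyset)$ therefore satisfies
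\[
q(a+13r)\leq(1-\pi)\,q(a)+2Q(\Omega^c).
\]
We conclude by iterating this $\lceil\ell^2/\pi\rceil$ times. $\square$

\vspace{2ex}

\noindent\textsc{Proof of (a):} We may assume that $\delta<1$. Let $\delta'=\delta/(2d+12)$. In this proof $K$ is the power of two in $[L^{\delta'},2L^{\delta'})$. If $t\leq K^5$, the bound $G(t,x)\geq-Ct$ suffices. Otherwise put $t_0=\lceil t/K^5\rceil$.

\smallskip
\noindent\emph{Step 1: rare crossings.} Call a site $z$ a \emph{witness} if its time is at most $t_0$ and $Q(G(z)\geq-4r)\geq e^{-\ell^2}$. If $w(t_0)\geq2$, then by minimality there is a witness with displacement $w(t_0)-1$.

There is also a witness with time $t_0$. Indeed, apply (\ref{submult}) with $u=0$ and $\theta=\min\{\beta,1/(2R_L)\}\geq c/R_L$. It gives $z=(t_0,y)$ such that
\[
(2L+1)^{-d}\leq Q[e^{\theta G(z)}]\leq e^{-4\theta r}+C\,Q(G(z)\geq-4r)^{1/3}.
\]
The second inequality follows from H\"older's inequality and (\ref{gain}). Hence the last probability is at least $L^{-C}$.

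\smallskip
\noindent\emph{Step 2: the induction.} For powers of two $T,V\geq4$, let $\Pi(T,V)$ be the set of sites $(s,y)$ with $|s|\leq T$ and $|y|\leq V$. For an even integer $\tau$, say that $(T,V)$ is \emph{open with delay $\tau$ and cost $a$} if
\[
G\big((\tau,0)+z\big)\geq-a\quad\text{w.h.p., for every }z\in\Pi(T,V).
\]
Necessarily $\tau\geq T$. The pair $(4,4)$ is open with constant delay and cost.

Suppose that $(T,V)$ is open with delay $\tau$ and cost $a$, that $T,V\leq\max\{4,t_0\}$, and that
\begin{equation}\label{cont}
K^2T\leq t_0\qquad\text{or}\qquad K^2V\leq w(t_0).
\end{equation}
We claim that either $KT\leq t_0$ and $(KT,V)$ is open, or $KV\leq t_0$ and $(T,KV)$ is open. The new delay is at most $C\ell(\tau+t_0)$. The new cost is at most $C\ell a'$, where
\[
a'=a+K^{2d+3}R_L .
\]
It is essential that no power of $K$ multiplies $a$ or $\tau$. The claim is proved in Steps 3 and 4.

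\smallskip
\noindent\emph{Step 3: exits from a box.} Tile space-time by the translates of $B_0=[0,T)\times[0,V)^d$. A \emph{crossing} is a pair of sites $z\in B_0$ and $z'=z+(s,y)$ such that
\[
s\leq\min\{KT,t_0\},\qquad|y|\leq KV,\qquad G(z\to z')\geq-9r .
\]
Let $j$ range over the integers with $1\leq2^j\leq K$. Let $\mathcal T$ be the event that for each $j$ there is a crossing with $s=2^jT$. Let $\mathcal S$ be the event that for each $j$ there is a crossing with $|y|=2^jV$.

By Step 1 and (\ref{cont}), there is a witness $z_*$ with time at least $K^2T$ or displacement at least $K^2V-1$. By (\ref{gain}), except with probability $L^Ce^{-2\ell^2}$, we have $G\leq2r$ between all reachable sites up to time $t_0$. If moreover $G(z_*)\geq-4r$, then (\ref{geo}) shows that $G\geq-9r$ between any two sites of a geodesic to $z_*$.

Cut this geodesic each time the current piece reaches duration $KT$ or displacement $KV$. There are at least $K/2$ complete pieces. Each realizes, within its own time interval, the translate of $\mathcal T\cup\mathcal S$ to the cell where it starts. Given that cell, there are at most $CK^{d+1}$ choices for the next one. By (\ref{succ}),
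\[
e^{-\ell^2}\leq L^Ce^{-2\ell^2}+\big(CK^{d+1}Q(\mathcal T\cup\mathcal S)\big)^{K/2}.
\]
Therefore one of $\mathcal T$ and $\mathcal S$ has probability at least $cK^{-d-1}$. If it is $\mathcal T$, then $KT\leq t_0$. If it is $\mathcal S$, then $KV\leq t_0$.

\smallskip
\noindent\emph{Step 4: steering.} Say that a site $z$ has \emph{order $m$} if $G(z+(m\tau,0))\geq-ma'$ w.h.p. Orders add, and they are invariant under the symmetries of $\ze^d$. The elements of $\Pi(T,V)$, including $0$, have order $1$. In particular, order $m$ implies order $m+1$.

Fix $j$. By Step 3 there is a cell $B_j$ such that, with probability at least $cK^{-2d-2}$, a crossing of the required type ends in $B_j$. Let $\zeta_j=(s_j,y_j)$ be one possible value of $z'-z$ for such a crossing. By Lemma \ref{boost}, w.h.p. there are $z\in B_0$ and $z'\in B_j$ with $G(z\to z')\geq-K^{2d+3}R_L$. For any such pair, $z$ is in $\Pi(T,V)$, and $\zeta_j-z'$ is a sum of two elements of $\Pi(T,V)$. Going from $(-\tau,0)$ to $\zeta_j+(2\tau,0)$ through $z$ and $z'$, we see that $\zeta_j$ has order $3$.

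In the case of $\mathcal T$, add $(s_j,-y_j)$ to $\zeta_j$. This shows that $(2^{j+1}T,0)$ has order $6$. By binary expansion, the sites $(s,0)$ with $s\in2T\ze\cap[0,2KT]$ have a common order, at most $C\ell$. Every element of $(KT,0)+\Pi(KT,V)$ is such a site plus an element of $\Pi(T,V)$. So $(KT,V)$ is open, with the announced delay and cost.

In the case of $\mathcal S$, add two suitable symmetric images of $\zeta_j$. This shows that $(2s_j,u2^{j+1}Ve_i)$ has order $6$, for each $i\leq d$ and each $u\in\{-1,0,1\}$. Put $s_*=2d\sum_js_j\leq C\ell t_0$. Use one such site for each pair $(i,j)$. Then the sites $(s_*,y)$ with $y\in(2V\ze)^d$ and $|y|\leq2KV$ have a common order, at most $C\ell$. Every element of $(s_*,0)+\Pi(T,KV)$ is such a site plus an element of $\Pi(T,V)$. So $(T,KV)$ is open, with the announced delay and cost. This proves the claim.

\smallskip
\noindent\emph{Step 5: conclusion.} Start from $(4,4)$, and apply the claim as long as (\ref{cont}) holds. Since $t_0\leq L$, this stops after at most $2/\delta'$ stages. That number does not depend on $L$, so the estimates still hold w.h.p. and the accumulated powers of $\ell$ are smaller than $K$. We end with an open pair such that
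\[
T>t_0/K^2,\quad V>W(t_0)/K^2\geq W(t)/K^7,\quad\tau\leq Kt_0,\quad a\leq K^{2d+4}R_L .
\]
Let $m=\lfloor t/\tau\rfloor$, so that $K^4/3\leq m\leq K^7$. The site $z=(t-m\tau,x)$ satisfies
\[
0\leq t-m\tau\leq mT/2,\qquad|x|\leq1+L^{-\delta}W(t)\leq mV/2 .
\]
The increments of the sequence $[iz/m]$, $0\leq i\leq m$, therefore lie in $\Pi(T,V)$. Concatenating the $m$ corresponding moves, we get w.h.p.
\[
G(t,x)\geq-ma\geq-K^{2d+11}R_L\geq-L^\delta R_L .\qquad\square
\]

\end{document}
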